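# Entropy Is the Price of Foresighted Deception in Slowly Changing Security Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the stochastic deception game (SDG) of He, Islam, Jin and Dai, a defender that spends $d$ units of resource replaces the state seen by the attacker with probability $1-e^{-\lambda d}$. This work asks how much uncertainty one unit of resource buys when the attacker knows the deception policy and remembers what it has seen. For a patient defender that may display false states in a slowly changing environment, the answer is $\lambda$ nats. More precisely, every finite SDG is equivalent, up to an explicit error, to a game in which the defender controls the attacker's view for free but pays $H/\lambda$ per timeslot, where $H$ is the entropy of the attacker's belief. The worst-case error is determined within constant factors for all parameter values. For a fixed number of states, it vanishes as the defender becomes patient and unpredictable state changes become rare. When the state is occasionally redrawn from a fixed law and the attacker receives no other feedback, the limit value is the concavification of $u-H/\lambda$, with $u$ the one-slot value. In that setting, displaying a null state, as in the original model, gains nothing in the limit.**

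## I. Introduction

A deception that works once may fail when it is repeated, because the attacker can compare what it is shown over time. A defender that plans for the long run therefore needs to know what it costs to keep an attacker uncertain.

The stochastic deception game (SDG) of [1] is a natural setting for this question. In each timeslot the defender spends $d$ units of resource, and with probability $1-e^{-\lambda d}$ the attacker sees a state of the defender's choice instead of the true one. The analysis in [1] takes that state to be a null symbol, to which the attacker responds uniformly at random, and leaves other disguises for future work. Rational attackers have been considered in signaling models of secrecy and deception [2] and in partially observable stochastic games [3]. To the best of our knowledge, the rate at which the SDG's resource converts into the uncertainty of such an attacker has not been studied.

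This rate is identified here. Let $M$ be the number of states, $\beta$ the discount factor, and $\rho$ a bound on the per-slot probability of an unpredictable state change. Define

$$\sigma=\Big[M(1-\beta)+M\rho\log\Big(e+\frac1{M\rho}\Big)\Big]^{1/2},\tag{1}$$

where the second term is zero if $\rho=0$. It is shown that a defender that displays false states faces, up to an error $O(\log(1+\sigma)/\lambda)$, a per-slot charge equal to the entropy of the attacker's belief divided by $\lambda$. Both players may control the transitions, and the attacker may receive arbitrary finite feedback. The order of the error cannot be improved for any $M$, $\beta$ and $\rho$. The null symbol behaves differently: with exogenous transitions and fixed rewards, its benefit is only $O(1-\beta+\rho)$ for fixed $\lambda$.

Two lines of earlier work are closest. The first measures secrecy in key bits [4], [5], and includes schemes whose decoys follow the source distribution [6], [7]. That choice of decoys is reused here, but there is no key, and the entropy arises from the exponential success law. The second is the theory of games with one informed player. It supplies the splitting and concavification arguments [8], their extension to slowly changing states [9], and the entropy bound on the variation of beliefs [10]. In those models, silence is free. Here silence must be bought in every timeslot, and a small leak gives a first-order saving. Bounding the total of these savings is the main technical step. It uses a concave potential on beliefs, in the manner of [10], [11].

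Section II defines the model, and Section III states the entropy law and its consequences. Section IV treats an attacker that does not know the deception policy. Section V evaluates an example, and Section VI concludes. Longer proofs are in the appendices.

## II. Problem Formulation

### A. The Service Relocation Game

Suppose that a critical service runs on one of $M$ nodes. In each timeslot, with probability $\rho$, its location is redrawn uniformly. The attacker scans the network and strikes one node, without learning the outcome. The defender loses one unit if the service is hit.

If the defender blanks the scan, a single failure exposes the service until it next moves. If the defender reports a decoy location, the attacker cannot tell a failure from a success, although it can count how often each node is reported. The model below covers both mechanisms.

### B. The SDG with a Rational Attacker

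The state set $\mathcal S$, with $|\mathcal S|=M\ge2$, the action sets $\mathcal D$ and $\mathcal A$, and the feedback set $\mathcal Z$ are finite. Let $\lambda>0$, $\beta\in[0,1)$ and $s_1\sim p_1$. Timeslot $n$ proceeds as follows.

1. The defender observes $s_n$. It chooses an expenditure $d_n\ge0$ and a distribution $g_n$ on $\mathcal S\cup\{\emptyset\}$.
2. With probability $e^{-\lambda d_n}$, the *display* $\hat s_n$ equals $s_n$. Otherwise it is drawn from $g_n$.
3. The players simultaneously choose $a_n^D$ and $a_n^A$, and the defender earns $r_n=R(s_n,a_n^D,a_n^A)$.
4. The next state and a feedback signal are drawn from $\mathbb P(s_{n+1},z_n\mid s_n,a_n^D,a_n^A)$.

The defender observes the entire past. The attacker observes only the displays, the feedback and its own actions. Both may randomize privately and have unlimited memory. For a random sequence $x_n$, write

$$\langle x_n\rangle=(1-\beta)\sum_{n\ge1}\beta^{n-1}\mathbb E x_n,\quad\text{so that}\quad\langle x_n\rangle=(1-\beta)\mathbb Ex_1+\beta\langle x_{n+1}\rangle.\tag{2}$$

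The value that the defender can guarantee is

$$V_{\rm fake}=\sup_{\pi^D}\inf_{\pi^A}\langle r_n-d_n\rangle ,$$

where $\pi^D$ and $\pi^A$ are the players' strategies. If $g_n$ must be concentrated on $\emptyset$, as in [1], the corresponding value is denoted by $V_{\rm hide}$.

The game has *surprise rate at most* $\rho\in[0,1]$ if some map $T:\mathcal S\times\mathcal A\times\mathcal Z\to\mathcal S$ satisfies

$$\mathbb P\big(s_{n+1}\ne T(s_n,a_n^A,z_n)\mid s_n,a_n^D,a_n^A\big)\le\rho\tag{3}$$

for all states and actions. Changes that the attacker could infer from the current state and its own observations thus do not count. Every game satisfies (3) with $\rho=1$. Set $\theta=1-\beta+\beta\rho$.

Let $p_n$ and $p_n^+$ be the conditional laws of $s_n$ given the attacker's history just before and just after the $n$th display. Since this history includes the attacker's actions, these beliefs are determined by the history and $\pi^D$ alone. Logarithms are natural, $H$ is Shannon entropy, and $\delta_s$ is the point mass at $s$.

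## III. Solving the SDG with a Rational Attacker

Consider first one timeslot, with $s_1\sim p$. Let $w(s)=\mathbb P(\hat s_1=s\mid s_1=s)$. Then $w(s)\ge\mathbb E[e^{-\lambda d_1}\mid s_1=s]$, so Jensen's inequality gives

$$\lambda\,\mathbb Ed_1\ge\sum_sp(s)\log\frac1{w(s)}.\tag{4}$$

*Fact 1:* Let $X=F(s_1)$ be any function of the state. The least expected expenditure that makes $\hat s_1$ independent of $X$ is $H(X)/\lambda$.

*Proof:* Let $p_X$ and $\mu$ be the laws of $X$ and $\hat s_1$. Independence gives $p(s)w(s)\le p_X(F(s))\mu(s)$. By (4),
$$\lambda\mathbb Ed_1\ge H(X)+\sum_sp(s)\log\frac{p(s)}{\mu(s)}\ge H(X).$$
Conversely, spend $\lambda^{-1}\log(1/p_X(X))$, and draw the false state from $p$ conditioned on $\{s:F(s)\ne X\}$. Given any value of $X$, the display then has law $p$. ∎

Over many timeslots, the defender can also leak slowly and adapt its disguise to the attacker's belief. The main result shows that in a slow environment this saves a patient defender very little.

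Define the *entropy game* by replacing steps 1 and 2 as follows. The defender observes $s_n$ and sends any message from a finite alphabet of its choice. The attacker sees this message instead of a display. The defender then pays $H(p_n^+)/\lambda$, where $p_n^+$ is the belief after the message. Its guaranteed value is

$$V_{\rm ent}=\sup_{\pi^D}\inf_{\pi^A}\big\langle r_n-H(p_n^+)/\lambda\big\rangle .$$

Algorithm 1 converts a strategy for this game into a deception strategy.

**Algorithm 1** Faking Algorithm for the Defender

Input: a strategy $\pi^D$ of the entropy game. In each timeslot $n$:

- (S1) Generate the message prescribed by $\pi^D$, but keep it secret. Compute the belief $\mu_n$ of a fictitious attacker that has seen all messages so far, together with the actual attack actions and feedback.
- (S2) Spend $d_n=\lambda^{-1}\log(1/\mu_n(s_n))$. Let $g_n$ be $\mu_n$ conditioned on $\mathcal S\setminus\{s_n\}$, or any distribution if $\mu_n(s_n)=1$.
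- (S3) Choose $a_n^D$ according to $\pi^D$, ignoring the display.

*Proposition 1:* Consider any SDG with $M$ states and surprise rate at most $\rho$. For all strategies of the two players,

$$\langle H(p_n^+)\rangle\le\langle H(p_n)\rangle\le\lambda\langle d_n\rangle+2\log(1+6\sigma).\tag{5}$$

Algorithm 1 guarantees at least what its input guarantees in the entropy game, and

$$V_{\rm ent}\le V_{\rm fake}\le V_{\rm ent}+\frac2\lambda\log(1+6\sigma).\tag{6}$$

*Proof:* See Appendix A. ∎

Inequality (5) says that, up to the error term, one unit of resource buys at most $\lambda$ nats of uncertainty. Algorithm 1 buys at least that much, because the real attacker knows no more than the fictitious one. The error depends neither on the rewards nor on the numbers of actions, and its order is optimal.

*Proposition 2:* For every $M\ge2$, $\beta\in[0,1)$, $\rho\in[0,1]$ and $\lambda>0$, there is a finite SDG with $M$ states and surprise rate at most $\rho$ in which

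$$V_{\rm fake}\ge V_{\rm ent}+\frac1{40\lambda}\log(1+\sigma).$$

*Proof:* See Appendix B. ∎

In particular, the logarithm in (1) is necessary. For small $\sigma$, state changes enlarge the worst-case error more than discounting at the same rate does. The game in Proposition 2 depends on the parameters, so a fixed game may have a smaller error.

Now consider hiding. In the ordinary stochastic game where both players see the state [12], let $v(s)$ be the unnormalized discounted value. Define

$$Q(s,a^D,a^A)=R(s,a^D,a^A)+\beta\,\mathbb E[v(s')\mid s,a^D,a^A],$$

$$G=\max_{s,a^D,a^A}\big[Q(s,a^D,a^A)-v(s)\big],\qquad V_{\rm open}=(1-\beta)\,\mathbb Ev(s_1).$$

If the actions do not affect the state transitions, then $G\le\max R-\min R$.

*Proposition 3:* In any SDG with surprise rate at most $\rho$,

$$V_{\rm open}\le V_{\rm hide}\le V_{\rm open}+\frac\theta\lambda\,e^{\lambda G-1}.$$

*Proof:* See Appendix C. ∎

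The two mechanisms can be compared explicitly in a *renewal environment*. By this is meant a game with no feedback in which $p_1=\nu$ has full support and

$$\mathbb P(s'\mid s,a^D,a^A)=(1-\rho)\mathbf 1\{s'=s\}+\rho\,\nu(s').$$

For a mixed attack $y$, let $\bar R(s,y)=\max_{a^D}R(s,a^D,y)$. The one-slot value against an attacker with belief $p$ is $u(p)=\min_y\sum_sp(s)\bar R(s,y)$. Let $\operatorname{Cav}f$ denote the smallest concave function above $f$ on the probability simplex.

*Proposition 4:* In a renewal environment, $V_{\rm ent}=\operatorname{Cav}(u-H/\lambda)(\nu)$. As $\beta\to1$ and $\rho\to0$, at any relative speed and with all other data fixed,

$$V_{\rm fake}\to\operatorname{Cav}(u-H/\lambda)(\nu),\qquad V_{\rm hide}\to V_{\rm open}=\sum_s\nu(s)u(\delta_s).$$

The first limit exceeds the second if and only if some distribution $p$ satisfies

$$u(p)-\sum_sp(s)u(\delta_s)>H(p)/\lambda.\tag{7}$$

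*Proof:* See Appendix D. ∎

Condition (7) does not involve $\nu$. In this limit, deception pays exactly when some secret is worth more than $1/\lambda$ per nat.

## IV. Learning by the Attacker

The beliefs in (5) are computed from the defender's strategy, which an attacker may not know. Algorithm 2 does without it. Its update is an exponentially weighted histogram, as used for log-loss prediction in [13]. The difference here is that the attacker never observes the outcome it is predicting.

**Algorithm 2** Learning Algorithm for the Attacker

Fix $\eta\in(0,1)$ and set $h_1\equiv0$ on $\mathcal S$. In each timeslot $n$:

- (M1) Form the forecast $f_n(s)=(h_n(s)+2\eta)/(1+2M\eta)$, whose total mass is at most one.
- (M2) After the display, set $h_n^+(s)=(1-\eta)h_n(s)+\eta\mathbf 1\{\hat s_n=s\}$.
- (M3) After the feedback, let $h_{n+1}(t)$ be the sum of $h_n^+(s)$ over all $s$ with $T(s,a_n^A,z_n)=t$.

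*Proposition 5:* In any SDG satisfying (3), and for all strategies of the two players,

$$\Big\langle\log\frac1{f_n(s_n)}\Big\rangle\le\lambda\langle d_n\rangle+\mathcal E,\qquad\mathcal E=\log(1+2M\eta)+\frac\eta{1-\eta}+\frac\theta\eta\log\Big(1+\frac1\eta\Big).$$

In a renewal environment, an attacker that knows $R$, $\nu$ and $\lambda$ can choose its mixed action as a function of $f_n$ so that $\langle r_n-d_n\rangle\le V_{\rm ent}+\mathcal E/\lambda$ against every defender.

*Proof:* See Appendix E. ∎

Taking $\eta^2=(\theta/M)\log(M/\theta)$ gives $\mathcal E=O\big(\sqrt{M\theta\log(M/\theta)}\big)$. Keeping the deception policy secret therefore does not change the limit in Proposition 4.

## V. Numerical Results

In the service relocation game, $\nu$ is uniform and $u(p)=-\max_sp(s)$. Averaging over permutations of the nodes shows that $\operatorname{Cav}(u-H/\lambda)(\nu)$ is the maximum of $u-H/\lambda$. This function is convex on each region where the coordinates of $p$ have a fixed order. The vertices of these regions are uniform distributions on subsets, so

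$$V_{\rm ent}=-\min_{1\le k\le M}\Big(\frac1k+\frac{\log k}\lambda\Big).$$

The corresponding defender keeps a cover set of $k$ nodes containing the true one, and displays a uniformly random member. In the limit of Proposition 4, faking pays if and only if $\lambda>2\log2$.

The table evaluates Propositions 1 and 3 for $M=8$ and $1-\beta=\rho=10^{-6}$. The entries are bounds on the defender's loss per timeslot, including its expenditure. No simulation is involved.

| $\lambda$ | Best $k$ | Loss with faking | Loss with hiding |
|---|---|---|---|
| 2 | 2 | 0.787 to 0.847 | at least 0.999 |
| 4 | 4 | 0.567 to 0.597 | at least 0.999 |
| 8 | 8 | 0.370 to 0.385 | at least 0.999 |

In rapidly changing environments, such as the one simulated in [1], $\sigma$ is not small. Algorithm 1 still guarantees $V_{\rm ent}$ up to an arbitrarily small loss, but (6) no longer shows that it is nearly optimal.

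## VI. Conclusions and Future Works

For a patient defender in a slowly changing SDG, the deception coefficient $\lambda$ is an exchange rate between resource and the entropy of a rational attacker's belief. This rate is attained by displaying samples from a belief that the defender is prepared to concede. The worst-case gain from any other policy has order $\log(1+\sigma)/\lambda$. The exact constant in this error remains open, as does the corresponding law for non-exponential success probabilities.

## Appendix A: Proof of Proposition 1

Let $\varepsilon=\min(\sigma,1)$, $\gamma=6M/\varepsilon$ and $L=\log(1+1/\varepsilon)$. Define

$$\phi(x)=\int_0^x\log\Big(1+\frac1{Mt+\varepsilon}\Big)dt,\qquad\Phi(p)=\sum_s\phi(p(s)).$$

The function $\phi$ is increasing and concave, with $\phi(0)=0$. It is therefore subadditive, and $\phi(x)\le Lx$. Also,

$$0\le\Phi(p)\le M\phi(1/M)\le\int_0^1\log(1+1/t)\,dt=2\log2.\tag{8}$$

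*Lemma 1:* In one timeslot with prior $p$ and posterior $p^+$, let $w$ be as in (4) and put $\Gamma=\Phi(p)-\mathbb E\Phi(p^+)$. Then

$$H(p)-\sum_sp(s)\log\frac1{w(s)}\le\log(1+2\varepsilon)+\log(1+\gamma\Gamma).$$

*Proof:* Let $B(y,x)=\phi(x)+\phi'(x)(y-x)-\phi(y)\ge0$ and $\kappa(x)=\varepsilon(x+1/M)$. The first step is to show that, for $x,y\ge0$,

$$y\le(x+\kappa(x))\big(1+\gamma B(y,x)\big).\tag{9}$$

Write $\kappa=\kappa(x)$ and $b=x+\kappa$. Only the case $y>b$ needs proof. The function $|\phi''(t)|=M/[(Mt+\varepsilon)(Mt+\varepsilon+1)]$ is decreasing, so

$$B(y,x)=\int_x^y\big(\phi'(x)-\phi'(t)\big)dt\ge(y-b)\,\kappa\,|\phi''(b)|.$$

Now $Mb+\varepsilon\le2Mb$ and $Mb+\varepsilon+1\le3(Mx+1)$. Hence

$$b\,\kappa\,|\phi''(b)|\ge\frac{\kappa}{6(Mx+1)}=\frac1\gamma.$$

Thus $b\gamma B(y,x)\ge y-b$, which is (9).

The sums below run over the support of $p$. It may be assumed that $w>0$ there, since otherwise the lemma is trivial. Let $\mu$ be the law of the display. The posterior probability of $s$ after $s$ is displayed is $y_s=p(s)w(s)/\mu(s)$. Put $B_s=B(y_s,p(s))$.

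Since $\mathbb Ep^+=p$, one has $\Gamma=\mathbb E\sum_sB(p^+(s),p(s))\ge\sum_s\mu(s)B_s$. By (9), the left side of the lemma satisfies

$$\sum_sp(s)\log\frac{\mu(s)y_s}{p(s)^2}\le\sum_sp(s)\log\frac{p(s)+\kappa(p(s))}{p(s)}+\sum_sp(s)\log\frac{\mu(s)(1+\gamma B_s)}{p(s)}.$$

Apply Jensen's inequality to each sum on the right, and use $\sum_s\kappa(p(s))\le2\varepsilon$. ∎

*Lemma 2:* $\mathbb E\Phi(p_{n+1})\le\mathbb E\Phi(p_n^+)+\rho L$.

*Proof:* Condition on the attacker's history up to and including $(a_n^A,z_n)$, and abbreviate $T(s)=T(s,a_n^A,z_n)$. Let $\tilde p$ be the conditional law of $s_n$. Let $e(t)$ be the conditional probability that $s_{n+1}=t\ne T(s_n)$. Then

$$p_{n+1}(t)\le e(t)+\sum_{s:T(s)=t}\tilde p(s).$$

Monotonicity and subadditivity of $\phi$ give $\Phi(p_{n+1})\le\Phi(\tilde p)+L\sum_te(t)$. By (3), $\mathbb E\sum_te(t)\le\rho$. By concavity, $\mathbb E\Phi(\tilde p)\le\mathbb E\Phi(p_n^+)$. ∎

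*Proof of (5):* The first inequality follows from the concavity of $H$. For the second, (2), (8) and Lemma 2 give

$$\langle\Phi(p_n)-\Phi(p_n^+)\rangle\le(1-\beta)\,2\log2+\rho L\le\frac{3\sigma^2}{2M}.$$

The last step uses $L\le\log(e+1/(M\rho))$ for $\rho>0$. This is clear if $\varepsilon=1$, and otherwise follows from $\varepsilon=\sigma\ge\sqrt{M\rho}$.

Apply (4) and Lemma 1 conditionally on the attacker's history before each display. Averaging over histories and timeslots, with Jensen's inequality, yields

$$\langle H(p_n)\rangle-\lambda\langle d_n\rangle\le\log\big[(1+2\varepsilon)(1+9\sigma^2/\varepsilon)\big].$$

The bracket equals $(1+2\sigma)(1+9\sigma)$ if $\sigma\le1$, and $3(1+9\sigma^2)$ otherwise. In both cases it is at most $(1+6\sigma)^2$.

*Upper bound in (6):* Given a deception strategy, the defender can simulate it in the entropy game and send $\hat s_n$ as the message. Against each attacker, the rewards and beliefs have the same law in both games. By (5), the payoff falls by at most $(2/\lambda)\log(1+6\sigma)$.

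*Lower bound in (6):* Under (S2), the display has law $\mu_n$, whatever the true state and the rest of the past, provided $\mu_n(s_n)>0$. If $\mu_n(s_n)=0$, set $d_n=0$.

Given an attacker in the SDG, construct an attacker in the entropy game as follows. It computes $\mu_n$ from its history, privately draws $\hat s_n\sim\mu_n$, and responds as the given attacker would. By induction on $n$, the states, messages, displays, actions and feedback have the same joint law in both games, and $\mu_n(s_n)>0$ almost surely.

In the entropy game, $\mu_n$ is the conditional law of $s_n$ given the attacker's history. Hence $\lambda\mathbb Ed_n=\mathbb E\log(1/\mu_n(s_n))=\mathbb EH(\mu_n)$, and the two payoffs are equal. ∎

## Appendix B: Proof of Proposition 2

Take the renewal environment with uniform $\nu$ and a single defense action. Put $\zeta=\log(1+\sigma)/160$. By compactness, there is a finite set $\mathcal A$ of full-support distributions such that every $p$ has some $f\in\mathcal A$ with

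$$\sum_sp(s)\log(1/f(s))\le H(p)+\zeta.$$

Let $R(s,f)=\lambda^{-1}\log(1/f(s))$. In the entropy game the attacker can choose such an $f$ for $p_n^+$, so $\lambda V_{\rm ent}\le\zeta$. It remains to show that $\lambda V_{\rm fake}\ge\log(1+\sigma)/32$.

*The policy.* Set

$$m=\min(\sigma,1),\qquad\eta=\frac\sigma{8M},\qquad\xi=\frac m{8M}.$$

Since $\sigma^2\le2M+1$, one has $\eta<1/7$. The defender uses randomized response [14] centered on the attacker's current belief. It spends $d_n=\lambda^{-1}\log(1/w_n)$, where $w_n=\eta+(1-\eta)p_n(s_n)$. It draws the false state from $p_n$ conditioned on $\mathcal S\setminus\{s_n\}$.

Given $s_n$, the display has law $(1-\eta)p_n+\eta\delta_{s_n}$. Given only the attacker's history, it has law $p_n$. Bayes' rule gives

$$p_n^+=(1-\eta)p_n+\eta\delta_{\hat s_n},\qquad p_{n+1}=(1-\rho)p_n^++\rho\nu.$$

For any attacker, Gibbs' inequality gives $\lambda\mathbb Er_n\ge\mathbb E\log(1/p_n^+(s_n))$. Write $x=p_n(s_n)$. If the display is true, then $p_n^+(s_n)=w_n$. It is false with probability $(1-\eta)(1-x)$, and then $w_n/p_n^+(s_n)\ge1+\eta/x$. Therefore

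$$\lambda\mathbb E(r_n-d_n)\ge(1-\eta)\,\mathbb E\sum_sp_n(s)\big(1-p_n(s)\big)\log\Big(1+\frac\eta{p_n(s)}\Big).$$

Fix one state $s$, and put $x_n=p_n(s)$ and $\bar x=1/M$. By symmetry, all $M$ terms have the same expectation. The function $x\log(1+\eta/x)$ is increasing, and $\mathbb E(1-x_n)=1-\bar x\ge1/2$. Hence

$$\lambda V_{\rm fake}\ge\frac67\cdot\frac m8\,\log\Big(1+\frac\sigma m\Big)\Big(\frac12-\langle\mathbf 1\{x_n<\xi\}\rangle\Big).\tag{10}$$

*The belief is rarely small.* Define the nonnegative functions

$$\Psi(x)=(x+\xi)\log\frac{x+\xi}{\bar x+\xi}-(x-\bar x),\qquad J(x)=(x-\bar x)\Psi'(x).$$

The inequality $\log t\le t-1$ gives

$$\Psi(y)\le\Psi(x)+\Psi'(x)(y-x)+\frac{(y-x)^2}{x+\xi}.$$

Given the attacker's history, $x_n^+=p_n^+(s)$ has mean $x_n$ and variance $\eta^2x_n(1-x_n)$. Thus $\mathbb E\Psi(x_n^+)\le\mathbb E\Psi(x_n)+\eta^2$.

Next, $x_n^+-x_{n+1}=\rho(x_n^+-\bar x)$, and $x_{n+1}$ lies between $\bar x$ and $x_n^+$. Convexity of $\Psi$ therefore gives $\Psi(x_n^+)\ge\Psi(x_{n+1})+\rho J(x_{n+1})$. Combining the two steps with (2) and $x_1=\bar x$ yields

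$$\langle(1-\beta)\Psi(x_n)+\rho J(x_n)\rangle\le\eta^2.\tag{11}$$

For $x<\xi$, one has $\bar x-x\ge7/(8M)$ and $\bar x+\xi\le9/(8M)$. Since $\Psi''(x)=1/(x+\xi)$,

$$\Psi(x)\ge\frac{(\bar x-x)^2}{2(\bar x+\xi)}\ge\frac1{3M},\qquad J(x)\ge\frac7{8M}\log\frac4m\ge\frac{1+2\log(1/m)}{3M}.$$

Let $c=M\rho$. If $c>0$, then $m^2(e+1/c)\le e+\sigma^2/c$, and so

$$c\log(e+1/c)\le c\big(1+2\log(1/m)\big)+\sigma^2/e.$$

By (1), it follows, also when $c=0$, that

$$M(1-\beta)+c\big(1+2\log(1/m)\big)\ge(1-1/e)\sigma^2\ge3\sigma^2/5.$$

Consequently $(1-\beta)\Psi(x)+\rho J(x)\ge\sigma^2/(5M^2)$ for $x<\xi$. By (11), $\langle\mathbf 1\{x_n<\xi\}\rangle\le5/64$.

Finally, $m\log(1+\sigma/m)\ge(\log2)\log(1+\sigma)$. The right side of (10) is thus at least

$$\frac67\cdot\frac18\cdot\frac{27}{64}\,(\log2)\log(1+\sigma)\ge\frac{\log(1+\sigma)}{32}.\qquad∎$$

## Appendix C: Proof of Proposition 3

The defender guarantees $V_{\rm open}$ by spending nothing and playing an optimal stationary strategy of the ordinary game.

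For the upper bound, let the attacker keep a guess $c_n$ of the state, with $c_1$ arbitrary. It sets $c_n^+=\hat s_n$ if $\hat s_n\ne\emptyset$, and $c_n^+=c_n$ otherwise. It plays its optimal stationary action for the state $c_n^+$, and then sets $c_{n+1}=T(c_n^+,a_n^A,z_n)$.

Let $I_n$ and $I_n^+$ be the indicators that $c_n\ne s_n$ and $c_n^+\ne s_n$. A non-null display is always true. Hence $I_n^+\le I_n$ and $\mathbb E(I_n-I_n^+)=\mathbb E[I_ne^{-\lambda d_n}]$. By (3), $\mathbb EI_{n+1}\le\mathbb EI_n^++\rho$. Then (2) gives

$$\langle I_ne^{-\lambda d_n}\rangle=\langle I_n\rangle-\langle I_n^+\rangle\le\theta.$$

Applying (2) to $v(s_n)$ gives $\langle r_n\rangle=V_{\rm open}+\langle Q(s_n,a_n^D,a_n^A)-v(s_n)\rangle$. The last summand has nonpositive conditional mean when the guess $c_n^+$ is correct. It is always at most $G$, and $G\ge0$. Using $t\le e^{t-1}$,

$$\langle r_n-d_n\rangle-V_{\rm open}\le\langle I_n(G-d_n)\rangle\le\frac{e^{\lambda G-1}}\lambda\langle I_ne^{-\lambda d_n}\rangle\le\frac\theta\lambda e^{\lambda G-1}.\qquad∎$$

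## Appendix D: Proof of Proposition 4

The evaluation of $V_{\rm ent}$ follows the standard splitting argument for renewal chains [8], [15], [16]. Put $U=u-H/\lambda$.

An attacker that plays a minimizer in the definition of $u(p_n^+)$ holds the expected payoff in timeslot $n$ to $\mathbb EU(p_n^+)$. Since $\mathbb Ep_n^+=\nu$, this is at most $\operatorname{Cav}U(\nu)$.

Conversely, $U$ is continuous, so there is a finite convex combination $\nu=\sum_j\alpha_jq_j$ with $\sum_j\alpha_jU(q_j)=\operatorname{Cav}U(\nu)$. Whenever the belief is $p=\sum_j\alpha'_jq_j$, sending message $j$ in state $s$ with probability $\alpha'_jq_j(s)/p(s)$ produces the posterior $q_j$. Start with $\alpha'=\alpha$. After message $i$, the next prior is

$$(1-\rho)q_i+\rho\nu=\sum_j\big[(1-\rho)\mathbf 1\{j=i\}+\rho\alpha_j\big]q_j.$$

The construction can therefore be repeated, and every message has law $\alpha$. After message $j$, the minimax theorem provides a state-dependent mixed action that guarantees $u(q_j)$. Hence $V_{\rm ent}=\operatorname{Cav}U(\nu)$.

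The limits follow from Propositions 1 and 3, because $\sigma\to0$, $\theta\to0$ and $G\le\max R-\min R$.

The difference of the limits is $\operatorname{Cav}U_0(\nu)$, where $U_0(p)=U(p)-\sum_sp(s)u(\delta_s)$ vanishes at point masses. If $U_0\le0$ everywhere, this difference is zero. If $U_0(p)>0$ for some $p$, write $\nu$ as a mixture of $p$, with positive weight, and point masses. This is possible because $\nu$ has full support, and it shows that the difference is positive. ∎

## Appendix E: Proof of Proposition 5

Let $\psi_n=\log(1+h_n(s_n)/\eta)$, and define $\psi_n^+$ likewise from $h_n^+$. Both lie in $[0,L']$, where $L'=\log(1+1/\eta)$. By (M3), $\psi_{n+1}\ge\psi_n^+$ whenever $s_{n+1}=T(s_n,a_n^A,z_n)$. Hence (2) and (3) give $\langle\psi_n\rangle\ge\beta\langle\psi_n^+\rangle-\beta\rho L'$, and so

$$\langle\psi_n^+-\psi_n\rangle\le\theta L'.\tag{12}$$

Write $x=h_n(s_n)$ and $Y=\mathbf 1\{\hat s_n=s_n\}$. By (M2), $h_n^+(s_n)+\eta\ge(1-\eta)(x+\eta+\eta Y)$. Using $\log(1+t)\ge t/(1+t)$,

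$$\frac{\psi_n^+-\psi_n}\eta\ge-\frac1{1-\eta}+\frac Y{x+2\eta}.$$

Given the past, $s_n$ and $d_n$, the mean of $Y$ is at least $e^{-\lambda d_n}$. Moreover,

$$\frac{e^{-\lambda d_n}}{x+2\eta}\ge1-\lambda d_n+\log\frac1{x+2\eta}.$$

Averaging these inequalities and applying (12) and (M1) proves the first claim.

For the second claim, a supporting hyperplane is used as in [8]. Since $\nu$ is interior, there is a vector $\ell$ with $\sum_sp(s)\ell(s)\ge u(p)-H(p)/\lambda$ for all $p$, and with $\sum_s\nu(s)\ell(s)=V_{\rm ent}$. The function $\bar R(s,y)$ is convex in $y$. The minimax theorem and Gibbs' inequality therefore give

$$\min_y\max_s\Big[\bar R(s,y)+\frac{\log f_n(s)}\lambda-\ell(s)\Big]=\max_p\Big[u(p)+\sum_sp(s)\Big(\frac{\log f_n(s)}\lambda-\ell(s)\Big)\Big]\le0.$$

An attacker that plays a minimizing $y$ ensures $\mathbb Er_n\le\mathbb E\ell(s_n)+\lambda^{-1}\mathbb E\log(1/f_n(s_n))$. Since $s_n\sim\nu$, the first claim now yields $\langle r_n-d_n\rangle\le V_{\rm ent}+\mathcal E/\lambda$. ∎
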